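# Continuation on a Geometric Grid Is Optimal for Minimizing the BIC in Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularization parameter of the $\ell_1$-regularized least squares problem is often chosen by minimizing the Bayesian information criterion (BIC). Fan, Jiao and Lu minimize it over the geometric grid of their continuation method, and they leave open whether the true minimizer can be found efficiently. We determine the exact worst-case answer. If the sensing matrix has restricted isometry constant $\delta$, the grid achieves every approximation ratio above $1/(1-\delta^2)$. For every fixed $\delta\in(0,1)$, each ratio below $1/(1-\delta^2)$ is NP-hard to achieve. For general matrices with $p$ columns, even the ratio $p^{1-\gamma}$ is NP-hard for every $\gamma>0$. Finally, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, exact minimization is intractable for almost all Gaussian matrices of size $n\times n^2$, even after arbitrary preprocessing of the matrix.

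## I. Introduction

In compressed sensing (CS), a sparse vector is to be reconstructed from data $y\approx\Psi x$, where $\Psi\in\mathbb R^{n\times p}$ [2], [3]. A standard decoder [4], [5] is

$$\min_{x\in\mathbb R^p}\ \tfrac12\|\Psi x-y\|^2+\lambda\|x\|_1 .\tag{1}$$

Its solution $x(\lambda)$ is useful only once $\lambda$ has been chosen. A widely used rule [6] is

$$\min_{\lambda>0}\ \Big\{\mathrm{BIC}(\lambda):=\tfrac12\|\Psi x(\lambda)-y\|^2+\tau\|x(\lambda)\|_0\Big\}.\tag{2}$$

Fan, Jiao and Lu [1] take $\tau=(\ln n)/n$. Other values of $\tau$ give AIC, Mallows' $C_p$ and Stein's unbiased risk estimate. Their primal dual active set algorithm with continuation (PDASC) visits the points $\lambda_s=\lambda_0\rho^s$, and they minimize the BIC over these points only. They note that minimization over all $\lambda>0$ is difficult, and they list an efficient implementation of the BIC among their open questions.

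Two approaches to such problems are known. The first follows the whole piecewise linear solution path [7] and inspects its breakpoints [6]. However, there can be exponentially many breakpoints [8]. The second uses a grid that controls the duality gap or the validation error [8]–[10]. These guarantees do not cover the discontinuous term $\|x(\lambda)\|_0$. The classical bounds on that term [11], [12] compare it with the sparsity of a true signal when $\lambda$ dominates the noise. They do not compare two points of the path.

On the negative side, best subset selection is NP-hard [13]. Under the small-set expansion hypothesis, its difficulty grows with the condition number [14]. But (2) searches over one scalar, not over all subsets. Closer to (2), Disser and Skutella [15] showed that the trajectory of a pivoting method can encode an NP-hard problem, and Sugishita and Carvalho [16] proved hardness of bilevel linear programming with one upper-level variable. Sharma [17] studies the complexity of data-driven tuning for several algorithms, including (1). These works make it plausible that (2) is hard for some matrices. They leave the questions that matter in CS: whether the restricted isometry property (RIP) or a random matrix removes the difficulty, and how much the grid loses.

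This paper makes three contributions.

1. We prove a sharp inequality for the path. Increasing $\lambda$ can enlarge the support by at most the factor $1/(1-\delta^2)$, for every $y$. Hence the grid of [1] solves (2) within essentially this factor.
2. We show that no polynomial time algorithm attains a smaller factor unless $\mathrm P=\mathrm{NP}$.
3. We show that exact minimization remains hard for typical Gaussian matrices.

The reductions use three known devices: iterated tent maps in ReLU networks [18], ReLU encodings of 3SAT [19], and the imitation of a feedforward network by a symmetric one with weak feedback [20].

Section II states the results. Section III works out the extremal example, and Section IV concludes. The proofs are given in the appendices.

## II. Minimization of the BIC

### A. Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $[\cdot]_+$ for the entrywise positive part, and $\mathbf 1$ for the all-ones vector. Subscripts that are sets select entries or columns. The RIP constant $\delta_q$ is the largest value of $\|\Psi_B^t\Psi_B-I\|$ over $|B|\le q$. For $\delta\in(0,1)$ we put

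$$K=\frac1{1-\delta^2}.$$

This is the Kantorovich constant $(\kappa+1)^2/(4\kappa)$ of the condition number $\kappa=(1+\delta)/(1-\delta)$.

A vector $x$ solves (1) if and only if the dual variable $d=\Psi^t(y-\Psi x)$ satisfies the KKT system

$$|d_i|\le\lambda,\qquad d_ix_i=\lambda|x_i|\qquad(1\le i\le p).\tag{3}$$

All solutions share the same $\ell_1$ norm, residual $r(\lambda)$ and dual variable $d(\lambda)$ [21]. Their supports lie in

$$E(\lambda)=\{i:|d_i(\lambda)|=\lambda\}.$$

If the solution is not unique, the results below hold for any choice of $x(\lambda)$. For rational data, an exact solution can be computed in polynomial time by convex quadratic programming [22].

### B. Motivation and the grid algorithm

Suppose that $\lambda$ is rounded up to the next grid point. The residual then grows by at most the factor $1/\rho$. The support need not shrink, since variables can leave the active set as $\lambda$ decreases. The next theorem bounds how many can leave.

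**Theorem 1.** Let $x$ solve (1) at $\lambda>0$, with support $A$ of size $k$. Assume that $\delta_{\lfloor Kk\rfloor+1}\le\delta$. Then for every $\lambda'>\lambda$,

$$|E(\lambda')\setminus A|\le\frac{\delta^2}{1-\delta^2}\,k .$$

In particular, $x(\lambda')$ is unique and $\|x(\lambda')\|_0\le Kk$.

*Proof:* See Appendix A.

**Remark II.1.**

1. Nothing is assumed about $y$. Section III shows that the bound is attained.
2. If $\delta_{T+1}<1/\sqrt{T+1}$ and $k\le T$, then no variable can leave. So the $T$-sparse part of the path has nested supports and at most $T$ nonzero linear pieces. This condition is weaker than Assumption 1 of [1], and it coincides with the sharp condition for orthogonal matching pursuit [23]. For a related property under coherence, see [24].

Theorem 1 justifies the following procedure from [1].

> **Algorithm 1 (BIC with continuation)**
>
> 1. Input: $\rho\in(0,1)$ and $\lambda_{\min}>0$. Set $\lambda_0=\|\Psi^ty\|_\infty$, assumed positive.
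> 2. For $s=0,1,\dots$, solve (1) at $\lambda_s=\lambda_0\rho^s$. Stop after the first $s$ with $\lambda_s\le\lambda_{\min}$.
> 3. Output the grid point $\hat\lambda$ with the smallest BIC.

Step 2 requires exact solutions. The active set iteration of [1] provides one whenever its signed active set repeats, and [22] always does.

### C. Approximation analysis

**Theorem 2.** Let $\tau,\gamma>0$. Run Algorithm 1 with $\rho^2\ge1-\delta^2$ and $\lambda_{\min}^2\le2\gamma\tau(1-\delta)$. Then

$$\mathrm{BIC}(\hat\lambda)\le(K+\gamma)\,\mathrm{BIC}(\lambda)$$

for every $\lambda>0$ such that $k=\|x(\lambda)\|_0$ satisfies $\delta_{\lfloor Kk\rfloor+1}\le\delta$.

*Proof:* See Appendix B.

**Remark II.2.**

1. The grid needs $O\big(\delta^{-2}\log(2+\lambda_0/\lambda_{\min})\big)$ points. For fixed $\delta$ and matrices with $\delta_p\le\delta$, this gives a polynomial time $(K+\gamma)$-approximation of (2).
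2. To compete with all $T$-sparse points of the path, RIP of order $\lfloor KT\rfloor+1$ suffices. By Theorem 1, the continuation may then stop as soon as the support size exceeds $KT$.
3. The default $\rho=10^{-1/10}$ of [1] meets the condition on $\rho$ for all $\delta\ge0.61$.

### D. Complexity analysis

The main result is that the ratio $K$ cannot be improved by any efficient method.

**Theorem 3.** Let $\tau=(\ln n)/n$ and $\mathrm{BIC}^*=\inf_{\lambda>0}\mathrm{BIC}(\lambda)$. Each of the following tasks is NP-hard.

1. For fixed $\delta\in(0,1)$ and $1\le K_0<K$: given $(\Psi,y)$ with $\delta_p\le\delta$, find $\lambda$ with $\mathrm{BIC}(\lambda)\le K_0\,\mathrm{BIC}^*$.
2. For fixed $\gamma\in(0,1)$: given $(\Psi,y)$ with $\Psi$ of full column rank, find $\lambda$ with $\mathrm{BIC}(\lambda)\le p^{1-\gamma}\,\mathrm{BIC}^*$.
3. For fixed $\gamma\in(0,\frac12)$: given $(\Psi,y)$ with $\delta_p\le p^{-1/2+\gamma}$, find $\lambda$ with $\mathrm{BIC}(\lambda)\le\mathrm{BIC}^*+\tau$.

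This holds even if the columns of $\Psi$ have unit norm and all entries of $\Psi$ and $y$ are fractions with numerators and denominators bounded by a polynomial in $p$.

*Proof:* See Appendices C and D.

**Remark II.3.**

1. Rescaling $y$ changes the effective value of $\tau$, so the theorem also covers AIC and $C_p$.
2. The exponent $-1/2$ in the third task is sharp. By Remark II.1, the path has at most $p$ nonzero pieces when $\delta_p<(p+1)^{-1/2}$.
3. The first task stays hard for $n\ll p$ under RIP of restricted order. Following [25], take the normalized indicator vectors of the graphs of all polynomials of degree at most $j$ over a field with $Q=4^l$ elements. They form a rational $Q^2\times Q^{j+1}$ matrix with coherence at most $j/Q$. Append it as a diagonal block with zero data, so that its variables are never active. For fixed $j$ and polynomially large $Q$, the RIP constant stays at most $\delta$ up to any prescribed order polynomial in the original $p$.

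### E. Gaussian sensing matrices

In CS the matrix is usually drawn at random once and then used for many signals. Exact minimization of the BIC is still hard in this setting.

**Theorem 4.** Let $p=n^2$ and $\tau=(\ln n)/n$. Let $\Psi$ have independent $N(0,1/n)$ entries, rounded to multiples of $2^{-n}$. There are sets $\mathcal G_n$ with $\mathbb P(\Psi\in\mathcal G_n)\to1$ and the following property.

Suppose that for some sequence $\Psi_n\in\mathcal G_n$, defined for all large $n$, there are circuits that map every rational $y$ to a $\lambda$ with

$$\mathrm{BIC}(\lambda)\le\mathrm{BIC}^*+\tau,$$

and that their size is polynomial in $n$ and the bit length of $y$. Then $\mathrm{NP}\subseteq\mathrm{P/poly}$. The same holds if only noise-free data $y=\Psi_nx^\dagger$ with $\|x^\dagger\|_0\le2n^{39/40}$ are allowed.

*Proof:* See Appendix E.

The circuits may depend arbitrarily on $\Psi_n$, so preprocessing the matrix does not help.

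## III. An Extremal Example

The following example shows that Theorem 1 is sharp. It is also the starting point for Theorem 3.

Let $k,m\ge2$ and $q=k+m$. Split the indices into a set $D$ of size $k$ and a set $H$ of size $m$. Put

$$a=\frac1{q-1},\qquad\beta=\frac{1-a}{k-1},\qquad G_0=a\mathbf 1\mathbf 1^t+\begin{bmatrix}\beta(kI-\mathbf 1\mathbf 1^t)&0\\0&(1-a)I\end{bmatrix}.\tag{4}$$

The matrix $G_0$ has unit diagonal. On the span of $\mathbf 1_D$ and $\mathbf 1_H$ it acts as

$$\begin{bmatrix}ak&a\sqrt{km}\\a\sqrt{km}&am+1-a\end{bmatrix},$$

which has trace $2$ and determinant $ak(1-a)$. The remaining eigenvalues are $1-a$ and $1+a(m-1)/(k-1)$. Both lie between the diagonal entries of this $2\times2$ matrix. Therefore

$$1-\|G_0-I\|^2=\frac{k(q-2)}{(q-1)^2}=\frac{k}{q+1}+\frac{k(q-3)}{(q-1)^2(q+1)}.\tag{5}$$

Now take $\vartheta>1$ close to $1$, and set $c=(\mathbf 1_D,\vartheta\mathbf 1_H)$. In (4), replace the first term by $acc^t$ and the lower block by $(1-a\vartheta^2)I$. Choose $\Psi$ with this Gram matrix, and choose $y$ with $\Psi^ty=(\mathbf 1_D,\frac{\vartheta+1}2\mathbf 1_H)$. The columns of $\Psi$ have unit norm.

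For $\lambda\in[\frac14,\frac34]$, system (3) is solved by

$$x_H=\frac{(\vartheta-1)[\lambda-\frac12]_+}{1-a\vartheta^2}\,\mathbf 1,$$

together with the positive constant vector $x_D$ determined by $a\,c^tx=1-\lambda$. The support thus has size $k$ at $\lambda=\frac12$ and size $q$ just above it. For $\delta=\delta_q$, equation (5) gives $Kk<q+1$. Hence the bound $\lfloor Kk\rfloor$ of Theorem 1 is attained.

In this example the dual variables on $H$ stay close to the threshold $\lambda$ over a whole interval. Very weak interactions among them therefore decide which ones are active. The hardness proofs program these interactions.

## IV. Conclusion

Under RIP with constant $\delta$, the approximation threshold for minimizing the BIC is exactly $1/(1-\delta^2)$ unless $\mathrm P=\mathrm{NP}$, and the continuation grid attains it. Exact minimization is hard even for typical Gaussian matrices.

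Some questions remain. First, the lower bounds are worst-case in $y$, and the hard solutions contain exponentially small nonzero entries. They make no claim about data with random noise. Second, Theorem 4 does not determine the best ratio for Gaussian matrices, and it does not treat $p$ proportional to $n$. Last, we have not determined the threshold for the variant of (2) that uses the debiased residual.

## Appendix A: Proof of Theorem 1

Let $q=\lfloor Kk\rfloor+1$ and $\Delta=\lambda'-\lambda$.

*Step 1.* Let $x'$ solve (1) at $\lambda'$, and let $B$ satisfy

$$A\cup\operatorname{supp}x'\subseteq B\subseteq A\cup E(\lambda'),\qquad|B|\le q.$$

We claim that $|B|\le Kk$.

We may assume $B\ne A$. Let $d,d'$ be the two dual variables, and put

$$h=(x-x')_B,\qquad w=(d'-d)_B=\Psi_B^t\Psi_Bh.$$

For $i\in B\setminus A$ we have $|w_i|\ge\Delta$, so $h\ne0$. By (3),

$$w_ih_i=d_i'x_i-\lambda'|x_i'|-\lambda|x_i|+d_ix_i'\le\Delta(|x_i|-|x_i'|)\le\Delta|h_i|.$$

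Thus $P=\{i:w_ih_i>0\}$ is contained in $A$, and $|w_i|\le\Delta$ on $P$.

The RIP gives $\|w-h\|\le\delta\|h\|$. Therefore

$$2\|w_P\|\|h\|\ge2\langle w,h\rangle\ge\|w\|^2+(1-\delta^2)\|h\|^2\ge2\sqrt{1-\delta^2}\,\|w\|\|h\|.$$

It follows that $\|w\|^2\le K\|w_P\|^2$, and so

$$\Delta^2|B\setminus A|\le\|w\|^2-\|w_P\|^2\le(K-1)\Delta^2k.$$

This proves the claim.

*Step 2.* Let $x'$ minimize the objective at $\lambda'$ subject to $|A\cup\operatorname{supp}x'|\le q$, and put $B=A\cup\operatorname{supp}x'$. The vectors $x$ and $x'$ solve (1) for the matrix $\Psi_B$, at $\lambda$ and $\lambda'$ respectively. Step 1, applied to this matrix, gives $|B|\le q-1$.

Hence $x'$ is also optimal among vectors supported in $B\cup\{j\}$, for every $j$. So (3) holds in every coordinate, and $x'$ solves the full problem.

If $|A\cup E(\lambda')|\ge q$, we could enlarge $B$ inside this set to size $q>Kk$, which contradicts Step 1. Thus $|A\cup E(\lambda')|\le Kk$. Uniqueness follows because $\Psi_{E(\lambda')}$ has full column rank. ∎

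## Appendix B: Proof of Theorem 2

We first show that, for any matrix and any $\lambda<\lambda'$,

$$\|r(\lambda)\|\le\|r(\lambda')\|\le\frac{\lambda'}{\lambda}\|r(\lambda)\|.\tag{6}$$

Write $r,r'$ for the two residuals. By (3),

$$\langle y-r,\,r'/\lambda'-r/\lambda\rangle\le0,\qquad\langle y-r',\,r/\lambda-r'/\lambda'\rangle\le0.$$

Adding these and using the Cauchy–Schwarz inequality gives

$$(\|r'\|-\|r\|)\big(\|r'\|/\lambda'-\|r\|/\lambda\big)\le0,$$

which implies (6).

If $\lambda\ge\lambda_0$, then $x(\lambda)=x(\lambda_0)=0$ and the theorem is clear. Otherwise, let $\lambda'$ be the smallest grid point strictly above $\lambda$. Theorem 1 gives $\|x(\lambda')\|_0\le Kk$.

If $\lambda'$ is not the last grid point, then $\lambda\ge\rho\lambda'$. By (6), $\|r'\|^2\le K\|r\|^2$.

If $\lambda'$ is the last grid point, put $h=x(\lambda)-x(\lambda')$. This vector has at most $Kk$ nonzero entries, and

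$$\langle d(\lambda'),h\rangle\le\lambda'\big(\|x(\lambda)\|_1-\|x(\lambda')\|_1\big)\le\lambda'\sqrt k\,\|h\|.$$

Consequently

$$\|r'\|^2-\|r\|^2=2\langle d(\lambda'),h\rangle-\|\Psi h\|^2\le\frac{\lambda'^2k}{1-\delta}\le2\gamma\tau k.$$

In both cases $\mathrm{BIC}(\lambda')\le(K+\gamma)\mathrm{BIC}(\lambda)$. ∎

## Appendix C: A Network for 3SAT

Fix $N\ge3$, and list the $M=8\binom N3$ clauses on three distinct variables. Encode a formula $\varphi$ by bits $\varphi_j$ that indicate which clauses it contains. For an input $t\ge0$, consider

$$\begin{aligned}
X_1&=[t]_+,\qquad L_i^\pm=[\pm(X_i-3)]_+,\qquad X_{i+1}=[12-6L_i^+-6L_i^-]_+,\\
C_j&=[\varphi_j-\Sigma_j]_+,\qquad F=\Big[\sum_jC_j\Big]_+,\qquad O=[2F-1]_+.
\end{aligned}\tag{7}$$

Here $L_i^+$ and $L_i^-$ represent the two literals of variable $i$, and $\Sigma_j$ is the sum of the three literal nodes of clause $j$.

We arrange (7) in layers.

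- Layer $0$ contains $X_1$, the constant $1$ and the bits $\varphi_j$.
- The node $X_i$ lies in layer $2i-2$, and $L_i^\pm$ lie in layer $2i-1$.
- The nodes $C_j$ lie in layer $2N$, and $F$ lies in layer $2N+1$.
- Layer $2N+2$ contains any positive number of duplicates of $O$, called the *outputs*.

A value needed in a later layer is carried there by relay nodes. Each relay computes the positive part of its predecessor.

Let $\ell(i)$ be the layer of node $i$, and let $e_*$ be the unit vector of the node $X_1$. The network reads

$$z=[Wz+s(t)]_+,\qquad s(t)=s^0+te_*.$$

The entries $W_{ij}$ are integers of modulus at most $12$, and they vanish unless $\ell(i)=\ell(j)+1$. The matrix $W$ does not depend on $\varphi$. The vector $s^0$ has entries in $\{0,1\}$ and is supported in layer $0$. The number of nodes other than the outputs is $g=g(N)=O(N^4)$.

**Lemma 1.** Let $q\ge80$ be at least the number of nodes, and let $0<\eta\le10^{-5}q^{-3}$. Suppose that a matrix $R$ and a continuous vector function $f$ on $[0,3q]$ satisfy

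$$|R_{ii}|\le\frac1{6000q^3},\qquad|R_{ij}-\eta(W+W^t)_{ij}|\le\eta^{q+1}\ \ (i\ne j),\qquad\|f(t)-\eta s(t)\|_\infty\le\eta^{q+1}.$$

Then for each $t\in[0,3q]$ the equation $u=[Ru+f(t)]_+$ has a unique solution $u(t)$, and

$$\|u(t)\|_\infty\le5q\eta,\qquad\|Ru(t)+f(t)\|_\infty\le\frac1{10q}.$$

If $\varphi$ is unsatisfiable, all output coordinates of $u(t)$ are positive for every $t$. If $\varphi$ is satisfiable, they all vanish at some $t\in[\frac12,6]$.

*Proof.* *Step 1: perturbed runs.* Let $\varepsilon_0=10^{-3}q^{-2}$. For $\|e\|_\infty\le\varepsilon_0$, the equation

$$z=[Wz+s(t)+e]_+\tag{8}$$

determines $z$ layer by layer, continuously in $e$.

Each relay or constant is within $(2N+2)\varepsilon_0$ of the value that it carries. Such nodes enter any equation of (7) with total absolute weight at most $12$. Since $N,M\le q$, each equation of (7) therefore holds with an error inside the bracket of modulus at most

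$$(24N+25)\varepsilon_0\le\varepsilon:=\frac1{4M+13}.$$

Going through (7) in order shows that $0\le z_i\le5q$ for all nodes.

*Step 2: the solution is a perturbed run.* The absolute row sums of $R$ are less than $1$. By the contraction principle, $u(t)$ exists, is unique and is continuous in $t$.

Fix $t$. Given $e$, define $z$ by (8), put $u_i=\eta^{\ell(i)+1}z_i$, and set

$$\tilde e_i=\eta^{-\ell(i)-1}(Ru+f(t))_i-(Wz+s(t))_i.$$

The layer structure gives

$$\eta^{-\ell(i)-1}\big(\eta(W+W^t)u+\eta s(t)\big)_i=\big(Wz+\eta^2W^tz+s(t)\big)_i.$$

Using $\ell(i)+1\le q$ and $\|u\|_1\le1$, we obtain

$$|\tilde e_i|\le60q^2\eta^2+\frac{5q}{6000q^3}+2\eta\le\varepsilon_0.$$

By Brouwer's theorem, the map $e\mapsto\tilde e$ has a fixed point. The corresponding $u$ solves $u=[Ru+f(t)]_+$, so it equals $u(t)$.

Thus $z_i(t)=\eta^{-\ell(i)-1}u_i(t)$ is a continuous family of solutions of (8). This gives the bound on $u(t)$. It also gives $\|Ru(t)+f(t)\|_\infty\le61q^2\eta\le1/(10q)$.

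*Step 3: unsatisfiable formulas.* Declare variable $i$ true if $X_i\ge3$, and false otherwise. Every false literal has node value at most $\varepsilon$. Some clause $j$ of $\varphi$ is violated, so

$$C_j\ge1-4\varepsilon,\qquad F\ge1-5\varepsilon.$$

Hence every output is at least $1-11\varepsilon>0$.

*Step 4: satisfiable formulas.* Fix a satisfying assignment. The image of $I_0=[\frac12,6]$ under $X_1$ contains $[1,5]$.

Suppose that $X_i(I_{i-1})\supseteq[1,5]$. By continuity, there is a closed subinterval $I_i\subseteq I_{i-1}$ that $X_i$ maps onto $[4,5]$ if variable $i$ is true, and onto $[1,2]$ if it is false. On $I_i$, the function $|X_i-3|$ takes both values $1$ and $2$. So $X_{i+1}$ takes a value at least $6-13\varepsilon\ge5$ and a value at most $13\varepsilon\le1$. Hence $X_{i+1}(I_i)\supseteq[1,5]$, and the induction continues.

For $t\in I_N$, every true literal has node value at least $1-\varepsilon$. Then $C_j\le2\varepsilon$ for all $j$, and $F\le(2M+1)\varepsilon$. The argument of each output is at most $(4M+3)\varepsilon-1<0$. ∎

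## Appendix D: Proof of Theorem 3

**Lemma 2.** Let $\varphi$ be a formula as in Appendix C, let $k\ge2$, and let $q\ge\max\{k+g+1,80\}$. In time polynomial in $q$ one can construct $(\Psi,y)$, with $p=2q$ unit columns and polynomially bounded numerators and denominators, such that:

- (a) $1-\delta_p^2\ge k/(q+1)$.
- (b) $\|r(\lambda)\|^2\ge(q-1)/4$ for all $\lambda\ge\frac12$.
- (c) If $\varphi$ is unsatisfiable, then $\|x(\lambda)\|_0\ge q-g$ for all $\lambda\le\frac12$.
- (d) If $\varphi$ is satisfiable, then $\|x(\lambda)\|_0\le k+g$ and $\|r(\lambda)\|^2\le2/q$ for some $\lambda$.

*Proof.* *Step 1: construction.* Use $D,H,a,\beta$ from Section III. Identify $H$ with the network that has $q-k-g$ outputs, and add a set $Z$ of $q$ further indices. Define

$$\eta=10^{-5}q^{-3},\qquad\underline\lambda=\frac1{10q},\qquad c=\mathbf 1+5q(1-a)\eta\,e_*\in\mathbb R^{D\cup H},$$

$$R=\eta(W+W^t)+\nu e_*e_*^t,\qquad\nu=\frac{a(c_*^2-1)}{1-a}\in[0,16\eta].$$

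For $i\in H$ put

$$w_i=(1-a)\Big(1-\sum_j|R_{ij}|\Big)\ge\tfrac12,\qquad\bar y_i=(1-a)\eta s_i^0/w_i.$$

We choose $(\Psi,y)$ so that

$$\begin{aligned}
\|\Psi x-y\|^2={}&a\big(c^tx_{D\cup H}-(q-1)\big)^2+\beta\sum_{i<j\text{ in }D}(x_i-x_j)^2\\
&+(1-a)\sum_{i<j\text{ in }H}|R_{ij}|\big(x_i-\operatorname{sign}(R_{ij})x_j\big)^2\\
&+\sum_{i\in H}w_i(x_i-\bar y_i)^2+\sum_{i\in Z}(x_i-\underline\lambda)^2 .
\end{aligned}\tag{9}$$

A square with weight $j_1/j_2$, for positive integers $j_1,j_2$, is realized by $j_1j_2$ identical rows scaled by $1/j_2$. All integers involved are polynomially bounded in $q$.

The variables in $Z$ decouple from the rest. Their Gram matrix is $I$, and their optimal values are $[\underline\lambda-\lambda]_+$. On $D\cup H$, the Gram matrix and the vector $\Psi^ty$ are

$$G=acc^t+\begin{bmatrix}\beta(kI-\mathbf 1\mathbf 1^t)&0\\0&(1-a)(I-R)\end{bmatrix},\qquad b=c+\begin{bmatrix}0\\(1-a)\eta s^0\end{bmatrix}.$$

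By the choice of $\nu$, the matrix $G$ has unit diagonal. Moreover,

$$\|G-G_0\|\le a\|cc^t-\mathbf 1\mathbf 1^t\|+\|R\|\le18q\eta.$$

Hence $\delta_p^2\le\|G_0-I\|^2+54q\eta$. The last term of (5) is at least $q^{-2}\ge54q\eta$, which proves (a). In particular, $x(\lambda)$ is unique.

*Step 2: the path on $[\underline\lambda,\frac12]$.* Put $t=5q\lambda$, and apply Lemma 1 with $f(t)=\eta s(t)$. Let $x_H=u=u(t)$ and $x_Z=0$. Let $x_D$ be the constant vector for which $a\,c^tx_{D\cup H}=1-\lambda$. It is positive, because $c_H^tu<1<(1-\lambda)(q-1)$.

Computing $d=b-Gx$ on $D\cup H$ gives

$$d_D=\lambda\mathbf 1,\qquad d_H=\lambda\mathbf 1+(1-a)\big(Ru+f(t)-u\big).$$

By Lemma 1, $0\le d_i\le\lambda$ on $H$, and $d_i=\lambda$ whenever $u_i>0$. So (3) holds and $x=x(\lambda)$.

*Step 3: conclusions.* At this solution, the first term of (9) equals $(q-1)\lambda^2$ and the second vanishes. The third and fourth sum to at most $2\|u\|^2+2q\eta^2\le1/(10q)$. The last equals $1/(100q)$.

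Taking $\lambda=\frac12$ and using (6) proves (b).

For (c), all variables in $D$ and all outputs are active when $\lambda\in[\underline\lambda,\frac12]$. All variables in $Z$ are active when $\lambda<\underline\lambda$.

For (d), take the value $t\in[\frac12,6]$ from Lemma 1. Then no output is active, and $\underline\lambda\le\lambda\le6/(5q)$. The residual bound follows from the estimates above. ∎

*Proof of Theorem 3.* Multiplying $y$ by $\sigma>0$ rescales the path and has the effect of replacing $\tau$ by $\tau/\sigma^2$. We take for $\sigma$ a suitable power of two and work in the units of Lemma 2. Thus we may assume $\tau\in[\frac1{80},\frac1{10}]$.

By (b), $\mathrm{BIC}(\lambda)\ge\tau q$ for $\lambda\ge\frac12$. If $\varphi$ is satisfiable, (d) gives $\mathrm{BIC}^*\le\tau(k+g+1)$.

We choose $k$ and $q$, polynomial in $g$, so that for satisfiable $\varphi$ every admissible answer $\hat\lambda$ satisfies

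$$\mathrm{BIC}(\hat\lambda)<\tau(q-g).\tag{10}$$

1. For the first task, fix a rational $K'\in(K_0,K)$. Take $k=Cg$ and $q=\lfloor K'k\rfloor-1$, where $C$ is a large constant. Then (a) gives $\delta_p\le\delta$, and
$$\frac{q-g}{k+g+1}\ge\frac{K'C-3}{C+2}>K_0.$$
2. For the second task, take $k=2$ and $q$ so large that $q-g>(2q)^{1-\gamma}(g+3)$.
3. For the third task, take $k=q-2g-3$, so that $k+g+2<q-g$. By (a), $\delta_p^2\le(2g+4)/(q+1)$. This is at most $(2q)^{-1+2\gamma}$ for polynomially large $q$.

Given $\hat\lambda$, compute $x(\hat\lambda)$ exactly. Accept if and only if $\hat\lambda\le\frac12$ and $\|x(\hat\lambda)\|_0<q-g$. A satisfiable formula is accepted by (10), and an unsatisfiable one is rejected by (c). This decides 3SAT. ∎

## Appendix E: Proof of Theorem 4

The idea is to project out a suitable set of columns, so that $m$ fixed columns realize the network of Appendix C. There are exponentially many such sets. As in random number partitioning [26], a second moment argument shows that one of them achieves exponentially small error.

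Throughout, $n$ is large. Set

$$m=\lfloor n^{1/40}\rfloor,\quad k=\lfloor n/m\rfloor,\quad\alpha=k/n,\quad\eta=1/n,\quad\zeta=m^{-10},\quad\xi=2^{-m^2}.$$

Let $N$ be the largest integer with $2g(N)+3\le m$. Then $N$ grows as a positive power of $n$. Identify $H=\{1,\dots,m\}$ with the network that has $m-g$ outputs. Let $Z=\{m+1,\dots,2m\}$ and $J=H\cup Z$. We call the remaining indices the *pool*.

Let $\omega=(D,\sigma)$, where $D$ is a $k$-subset of the pool and $\sigma\in\{\pm1\}^D$. Let $P$ be the orthogonal projector onto the range of $\Psi_D$, and define

$$\theta=\Psi_D(\Psi_D^t\Psi_D)^{-1}\sigma,\qquad c=\Psi^t\theta,\qquad S=\frac{\Psi^t(I-P)\Psi}{1-\alpha}.$$

Our targets on $H$ are

$$c^\circ=\mathbf 1+5m(1-\alpha)\eta\,e_*,\qquad S^\circ=I-\eta(W+W^t).$$

Let $\mathcal G_n$ consist of the rounded matrices for which some $\omega$ satisfies the following conditions.

- (G1) The singular values of $\Psi_D$ lie in $[\frac12,2]$, and all columns of $\Psi$ have norm at most $2$.
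- (G2) $|S_{lj}-I_{lj}|\le2\zeta$ for $l\notin D$ and $j\in J$.
- (G3) $|c_l|\le\frac12$ for $l\notin D\cup H$.
- (G4) $|c_i-c_i^\circ|\le2\xi$ and $|S_{ij}-S_{ij}^\circ|\le2\xi$ for all distinct $i,j\in H$.

**Lemma 3.** $\mathbb P(\Psi\in\mathcal G_n)\to1$.

*Proof.* We work with the unrounded columns $\psi_i$, and we prove (G1)–(G4) with the stricter constants $[\frac23,\frac32]$, $\frac32$, $\zeta$, $\frac13$ and $\xi$. This suffices, because rounding then changes each quantity by at most $2^{-n}n^{O(1)}\le\xi$.

We use three standard facts [27], with an absolute constant $c_0>0$.

- Let $\psi,\psi'$ be independent $N(0,I/n)$ vectors, let $B$ be a fixed matrix, and let $0<\varepsilon\le\|B\|$. Each of $\psi^tB\psi-\operatorname{tr}B/n$ and $\psi^tB\psi'$ exceeds $\varepsilon$ in modulus with probability at most $2e^{-c_0n\varepsilon^2/\|B\|^2}$.
- For fixed $D$ of size $o(n)$, the singular values of $\Psi_D$ lie in $[\frac23,\frac32]$ except with probability $2e^{-c_0n}$.
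- The squared length of the projection of a unit vector onto a uniformly random $j$-dimensional subspace is within $\varepsilon$ of $j/n$, except with probability $2e^{-c_0n\varepsilon^2}$.

*Step 1: near orthogonality.* Draw $\omega,\omega'$ uniformly and independently of each other and of $\Psi$. Primes refer to $\omega'$. Put

$$v_0=\frac\theta{\|\theta\|},\qquad v_j=\frac{(P-\alpha I)\psi_j}{\sqrt{\alpha(1-\alpha)}}\quad(j\in H).$$

Call a family of vectors *regular* if its Gram matrix is entrywise within $\zeta$ of $I$. Let $\mathcal B$ be the event that (G1) or (G2) fails for $\omega$ or $\omega'$, or that the family

$$v_0,\dots,v_m,\ v_0',\dots,v_m',\ \psi_1,\dots,\psi_m$$

is not regular. We claim that

$$\mathbb P(\mathcal B)\le e^{-\Omega(m^{10})}.\tag{11}$$

Conditions (G1) and (G2) follow from the first two facts and a union bound.

Next, $\mathbb P(|D\cap D'|\ge j)\le(2k^2/n^2)^j\le e^{-j}$. So we may assume that $|D\cap D'|\le m^{10}$. The range of $\Psi_{D'\setminus D}$ is a uniformly random subspace independent of $P$. Apply the third fact to each vector of an orthonormal basis of the range of $P$. Outside an event of the size allowed in (11), this gives

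$$|\operatorname{tr}(PP')-\alpha k|\le2m^{10}+k\zeta/8.$$

Hoeffding's inequality in the signs $\sigma'$ shows that, under (G1), $|\langle v_0,v_0'\rangle|\le\zeta$ except with probability $2e^{-\Omega(k\zeta^2)}$.

Given the pool columns, $\omega$ and $\omega'$, the remaining inner products are linear, bilinear or quadratic forms in $\psi_1,\dots,\psi_m$, of norm $O(m)$. Their means are the entries of $I$, with the single exception

$$\mathbb E\langle v_j,v_j'\rangle=\frac{\operatorname{tr}(PP')-\alpha k}{k(1-\alpha)},$$

which has modulus at most $\zeta/2$. Since $n\zeta^2/m^2\ge m^{18}$, the first fact and the Gaussian tail bound complete the proof of (11).

*Step 2: exposing the columns of $H$.* Write $\psi_i=\psi_i^\parallel+\psi_i^\perp$, where $\psi_i^\parallel$ is the projection onto the span of $\psi_1,\dots,\psi_{i-1}$. Let $\mathcal F_i$ be generated by the pool columns, $\omega$, $\omega'$, $\psi_1,\dots,\psi_{i-1}$ and $\psi_i^\parallel$. Given $\mathcal F_i$, the vector

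$$Y_i=\sqrt n\,\big(\langle\psi_i^\perp,v_j\rangle\big)_{0\le j<i}$$

and its primed version are jointly Gaussian and centered. For $1\le j<i$ we have

$$c_i=\|\theta\|\langle\psi_i,v_0\rangle,\qquad S_{ij}=\langle\psi_i^\parallel,\psi_j\rangle-\sqrt{\frac\alpha{1-\alpha}}\,\langle\psi_i,v_j\rangle.\tag{12}$$

Thus the equations $c_i=c_i^\circ$ and $S_{ij}=S_{ij}^\circ$ for $j<i$ say that $Y_i=\mu_i$, where $\mu_i$ is $\mathcal F_i$-measurable.

Let $\Gamma_i\in\mathcal F_i$ be the event that

- $\sqrt n\,\|\psi_i^\parallel\|\le m$,
- the singular values of $\Psi_D$ lie in $[\frac23,\frac32]$, and
- the family $v_0,\dots,v_{i-1},\psi_1,\dots,\psi_{i-1}$ is regular.

On $\Gamma_i$, (12) shows that every entry of $\mu_i$ is $O(m^{3/2})$. Hence $\|\mu_i\|^2=O(m^4)$.

Let $\mathcal E_i$ be the event $\|Y_i-\mu_i\|_\infty\le\xi$, and put

$$\Lambda_i=\frac{\mathbb 1_{\Gamma_i}\mathbb 1_{\mathcal E_i}}{\mathbb P(\mathcal E_i\mid\mathcal F_i)},\qquad\Lambda=\prod_{i=1}^m\Lambda_i,$$

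with $\Lambda_i=0$ outside $\Gamma_i$. By (12), $\Lambda>0$ implies (G4).

On $\Gamma_i$, the conditional covariance of $Y_i$ is a Schur complement of the Gram matrix of a regular family. So it is within $O(m\zeta)$ of $I$ in spectral norm. At points of squared norm $O(m^4)$, the density of $Y_i$ is therefore the standard Gaussian density times $e^{O(m^{-5})}$. It follows that

$$\mathbb P(\mathcal E_i\mid\mathcal F_i)\ge e^{-O(m^4)}\ \text{ on }\Gamma_i,\qquad\Lambda_i\le e^{O(m^4)}.\tag{13}$$

The same density estimate applies to $(Y_i,Y_i')$ when the joint family of all $v_j,v_j',\psi_j$ with $j<i$ is regular. On this $\mathcal F_i$-measurable event,

$$\mathbb E[\Lambda_i\Lambda_i'\mid\mathcal F_i]\le e^{O(m^{-5})}.\tag{14}$$

*Step 3: the two moments.* Outside $\mathcal B$, all these joint families are regular. Insert their indicators into the product $\Lambda\Lambda'$ and condition successively. Then (11), (13) and (14) give

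$$\mathbb E[\Lambda\Lambda']\le e^{O(m^{-4})}+e^{O(m^5)}\,\mathbb P(\mathcal B)=1+o(1).$$

Since $\mathbb E[\Lambda_i\mid\mathcal F_i]=\mathbb 1_{\Gamma_i}$, we also have

$$1-\mathbb E\Lambda=\sum_{i=1}^m\mathbb E\big[\Lambda_1\cdots\Lambda_{i-1}\mathbb 1_{\Gamma_i^c}\big]\le m\,\mathbb P(\chi_m^2>m^2)+me^{O(m^5)}\,\mathbb P(\mathcal B)=o(1).$$

Here we used that $n\|\psi_i^\parallel\|^2$ is a $\chi^2_{i-1}$ variable independent of $\Lambda_1,\dots,\Lambda_{i-1}$.

For fixed $\omega$, the variable $\Lambda$ depends only on the columns in $D\cup H$. Given these columns, with $\Lambda>0$, each other $c_l$ is centered Gaussian with variance at most $4/m$. So (G3) fails with conditional probability at most $2pe^{-m/72}=o(1)$.

Let $V=V(\Psi)$ be the average over $\omega$ of $\Lambda$ times the indicator of (G1)–(G3). The estimates above give $\mathbb EV\ge1-o(1)$ and $\mathbb EV^2\le1+o(1)$. Hence

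$$\mathbb P(V>0)\ge\frac{(\mathbb EV)^2}{\mathbb EV^2}\to1.\qquad∎$$

*Proof of Theorem 4.* Fix $\Psi\in\mathcal G_n$ and a corresponding $\omega$. They have polynomial size and do not depend on the formula, so they can serve as advice. Let $\varphi$ be any formula on at most $N$ variables.

*Step 1: a reduced problem.* For $b\in\mathbb R^J$ and $\lambda\ge0$, let $u(\lambda)$ minimize

$$(1-\alpha)\big(\tfrac12u^tS_{JJ}u-b^tu\big)+\lambda\big(\|u\|_1-c_J^tu\big).\tag{15}$$

Its optimality system is (3) with

$$d_J=\lambda c_J+(1-\alpha)(b-S_{JJ}u).$$

By (G2), the objective is strongly convex with modulus at least $\frac12$. Since $\|c_J\|_\infty\le2$, comparing two minimizers gives

$$\tfrac12\|u(\lambda)-u(\lambda')\|^2\le3|\lambda-\lambda'|\,\|u(\lambda)-u(\lambda')\|_1.$$

Therefore

$$\|u(\lambda)-u(\lambda')\|_1\le12m|\lambda-\lambda'|.\tag{16}$$

The same bound holds for the minimizer $\hat u(\lambda)$ of (15) under the constraint $u_Z=0$. This minimizer depends on $b$ only through $b_H$.

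Take $b_H=\eta s^0$ and $\underline\lambda=1/(10m)$. By (G2) and (G4), Lemma 1 applies with

$$q=m,\qquad t=5m\lambda,\qquad R=I-S_{HH},\qquad f(t)=\eta s^0+\frac{\lambda(c_H-\mathbf 1)}{1-\alpha},$$

because $2\xi\le\eta^{m+1}$. When $u_Z=0$ we have $d_H=\lambda\mathbf 1+(1-\alpha)(Ru_H+f(t)-u_H)$. As in Appendix D, it follows that $\hat u_H(\lambda)$ is the solution from Lemma 1 for $\lambda\in[\underline\lambda,\frac12]$.

Choose $b_Z$ so that $d_Z=\underline\lambda\mathbf 1$ at $\lambda=\underline\lambda$ and $u=\hat u(\underline\lambda)$. Then $u(\underline\lambda)=\hat u(\underline\lambda)$.

Let $j\in Z$ and $\lambda\ne\underline\lambda$. At the point $\hat u(\lambda)$, and also at $u(\lambda)$ if $u_j(\lambda)=0$, conditions (G2), (G3) and (16) give

$$|d_j-\underline\lambda|\le(\tfrac12+24m\zeta)|\lambda-\underline\lambda|<|\lambda-\underline\lambda|.$$

For $\lambda>\underline\lambda$ this yields $|d_j|<\lambda$, so $u(\lambda)=\hat u(\lambda)$. For $\lambda<\underline\lambda$ it would yield $d_j>\lambda$, so every variable in $Z$ is active.

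*Step 2: the data.* Put

$$y=n^2\Psi_D\sigma+(I-P)\Psi_Ju(0).$$

This vector is rational and computable in polynomial time. It lies in the span of $k+2m\le2n^{39/40}$ columns.

For $0<\lambda\le n$, define $x$, supported in $D\cup J$, by

$$x_J=u(\lambda),\qquad x_D=n^2\sigma-(\Psi_D^t\Psi_D)^{-1}\big(\Psi_D^t\Psi_Ju(\lambda)+\lambda\sigma\big).$$

By (G1) and (16), the subtracted vector has norm $O(mn+n\sqrt k)<n^2$. So $x_D$ has the signs $\sigma$. The residual is

$$y-\Psi x=\lambda\theta+(I-P)\Psi_J\big(u(0)-u(\lambda)\big).$$

The dual variable equals $\lambda\sigma$ on $D$, and it agrees with that of (15) on $J$. Elsewhere its modulus is at most $(\frac12+24m\zeta)\lambda<\lambda$. Since $\Psi_{D\cup J}$ has full column rank, $x$ is the unique solution of (1).

The two parts of the residual are orthogonal. Hence (G1) and (16) give

$$\lambda^2k/4\le\|r(\lambda)\|^2\le5\lambda^2k\qquad(0<\lambda\le n).\tag{17}$$

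*Step 3: the decision.* After rescaling $y$ as in Appendix D, we may assume $\tau\in[4k/m^2,32k/m^2]$.

For $\frac12\le\lambda\le n$, we have $\mathrm{BIC}(\lambda)\ge k/32+\tau k\ge\tau(k+m)$. For $\lambda>n$, (6) and (17) give $\mathrm{BIC}(\lambda)\ge n^2k/8\ge\tau(k+m)$.

If $\varphi$ is unsatisfiable, Step 1 shows that $\|x(\lambda)\|_0\ge k+m-g$ for all $\lambda\le\frac12$.

If $\varphi$ is satisfiable, some $\lambda\in[\underline\lambda,6/(5m)]$ has $\|x(\lambda)\|_0\le k+g$. By (17), $\mathrm{BIC}^*\le\tau(k+g+1)$. Every admissible answer $\hat\lambda$ then satisfies

$$\mathrm{BIC}(\hat\lambda)\le\tau(k+g+2)<\tau(k+m-g).$$

So $\varphi$ is satisfiable if and only if $\hat\lambda\le\frac12$ and $\|x(\hat\lambda)\|_0<k+m-g$. This test takes polynomial time. Therefore 3SAT has circuits of polynomial size. ∎
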